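# How Many Components Can Tensor Canonical Correlation Analysis Extract? An Exact Feasibility Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional and tensor canonical correlation analysis project each mode of the data onto a few directions, and require the resulting variables to be uncorrelated with unit variance. We determine when these constraints have a real solution. For $n$ Gaussian $d\times d$ matrices with separable covariance, $k$ directions per mode can be extracted if and only if
$$k^2\le n\qquad\text{and}\qquad k^3+3k\le 4d,$$
outside an event of probability $O(1/d)$, uniformly in $n$. For tensors of any fixed order with modes of comparable size, one spare parameter suffices for solvability with high probability, while one excess equation rules it out almost surely. We further show that (a) the same threshold holds for all but a vanishing fraction of population covariance matrices, and (b) every estimator that satisfies the sample constraints exactly, with at least two directions in each of two modes, is inconsistent. The main tool is a bound on the joint density of two correlated Wishart matrices that does not depend on the sample size.

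## 1 Introduction

Canonical correlation analysis (CCA) summarizes the dependence between two data sets by pairs of linear combinations (Hotelling, 1936). Within each data set, the combinations must be uncorrelated and have unit variance. For vector data this requirement is harmless, since every nonsingular covariance matrix can be whitened.

For matrix data, two-dimensional CCA (2DCCA) replaces the loading matrix by a Kronecker product (Lee and Choi, 2007). Chen, Kolar and Tsay (2019) extend the method to tensors (TCCA) and analyze the power method for one component. For several components they write down the whitening constraints and observe that a solution may fail to exist. They point to their probabilistic model as a setting where the population constraints can be met, and otherwise treat their algorithms as relaxations.

We ask how many components the constraints allow on a given sample. Counting equations gives an upper bound. The difficulty is the converse, because a polynomial system can have more unknowns than equations and still have no real solution. We show that under the Gaussian version of their model the count is exact.

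### 1.1 Main Contributions

First, we locate the feasibility threshold to within a single equation, at every sample size (Proposition 1 and Theorem 2). For cubical tensors of order $m$ and side $d$, the largest feasible number of directions per mode equals one explicit integer with high probability. When the sample size is not the binding constraint, this integer is asymptotic to $(2md)^{1/(2m-1)}$.

Second, we settle the population question for most covariance matrices, with no assumption of separability (Corollary 4).

Third, we prove an inequality for the bivariate Wishart density that is uniform in the degrees of freedom (Proposition 5). Its exponent is what allows a second moment argument to reach the parameter count.

Finally, we show that the exact constraints have a statistical cost that more data cannot remove (Theorem 6).

### 1.2 Related Work

The closest results concern scalar compressions in quantum error correction. Given an $s$-dimensional space of Hermitian $d\times d$ matrices containing the identity, one seeks a $k$-dimensional subspace on which all of them are scalar. Building on Knill, Laflamme and Viola (2000), Li and Poon (2011) show that $d\ge(k-1)s^2$ suffices. Liu (2026) finds the exact threshold for $k=2$, and reports the sufficient condition $d\ge sk-1$ of Zhang (2026).

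Fixing the right loading space in 2DCCA leaves a problem of this kind with $s\le k^2$. These results therefore give complex solutions for every positive definite covariance once $d\ge k^3-1$. Our theorem concerns real solutions and typical covariances, and its threshold is four times smaller. No argument that fixes one loading space in advance can reach it; see Section 3.2. For scalar compressions, an example of Weaver (2019, Proposition 2.1) shows that counting parameters is not sufficient in the worst case.

Subag (2023) proves by a second moment argument that systems of independent isotropic Gaussian polynomials on a sphere have real zeros up to the dimension count. We follow the same general strategy. Our equations, however, are dependent and non-Gaussian, and the overlap of two candidate solutions is a matrix. We organize the calculation as a chi-square bound for a planted mixture, as in minimax testing (Ingster and Suslina, 2003).

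In multilinear statistics, Lu, Plataniotis and Venetsanopoulos (2009) obtain uncorrelated features sequentially from separate rank-one loadings, which leads to a different system. Drton, Kuriki and Hoff (2021) give sample size thresholds for the Kronecker maximum likelihood estimator, whose equations whiten only the mode-wise marginal covariances.

### 1.3 Organization of the Paper

Section 2 sets up the constraints and the model. Section 3 gives the threshold, Section 4 the inconsistency result, and Section 5 some practical consequences. Proofs are collected in Appendix A and supporting lemmas in Appendix B.

## 2 Preliminaries

### 2.1 Notation

We observe tensors $\mathcal X_1,\dots,\mathcal X_n\in\mathbb R^{d_1\times\cdots\times d_m}$ with $m\ge2$, and put
$$\hat\Sigma=\frac1n\sum_{t=1}^n\operatorname{vec}(\mathcal X_t)\operatorname{vec}(\mathcal X_t)^\top .$$
Given $1\le k_j\le d_j$, let $K=\prod_jk_j$ and $D=\prod_jd_j$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *frame* is a matrix with orthonormal columns.

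### 2.2 The Constraints of $(k_1,\dots,k_m)$-TCCA

The loadings $U_j\in\mathbb R^{d_j\times k_j}$ must satisfy
$$U^\top\hat\Sigma\,U=I_K,\qquad U=U_m\otimes\cdots\otimes U_1.\tag{1}$$
The second data set has its own loadings and constraints, so it suffices to study one system. We call (1) *feasible* if it has a real solution.

System (1) is unchanged when $U_j$ is multiplied on the right by an orthogonal matrix, or when the factors are rescaled by numbers whose product is one. The numbers of equations and of effective parameters are therefore
$$N_{\rm eq}=\frac{K(K+1)}2,\qquad N_{\rm par}=\sum_{j=1}^m\Big(k_jd_j-\frac{k_j(k_j-1)}2\Big)-(m-1).$$

### 2.3 Probabilistic Model

**Assumption 1.** The vectors $\operatorname{vec}(\mathcal X_t)$ are i.i.d. $N(0,\Sigma_m\otimes\cdots\otimes\Sigma_1)$, with every $\Sigma_j$ positive definite.

Replacing $U_j$ by $\Sigma_j^{1/2}U_j$ reduces Assumption 1 to the identity covariance. The same substitution covers the p2DCCA model of Chen, Kolar and Tsay with Gaussian latent matrices and loadings of full column rank. In that case $d_j$ denotes the latent dimension.

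## 3 Feasibility of Tensor Canonical Correlation Analysis

### 3.1 The Threshold

The necessary condition needs no model.

**Proposition 1.** *Suppose that $(\mathcal X_1,\dots,\mathcal X_n)$ has a Lebesgue density. If $n<K$ or $N_{\rm eq}>N_{\rm par}$, then (1) is almost surely infeasible.*

Our main result is the converse.

**Theorem 2.** *Fix $m\ge2$ and $\kappa\ge1$. Suppose that Assumption 1 holds, and that $d_i\le\kappa d_j$ and $k_i\le\kappa k_j$ for all $i,j$. If $n\ge K$ and $N_{\rm eq}<N_{\rm par}$, then*
$$\mathbb P\{(1)\text{ is feasible}\}\ge1-\frac{M}{\min_jd_j},$$
*where $M$ depends only on $m$ and $\kappa$.*

For such formats only the tie $N_{\rm eq}=N_{\rm par}$ is left undecided, and it does not occur for large cubical tensors.

**Corollary 3.** *Suppose that Assumption 1 holds with all $d_j=d$. Let $\hat k$ be the largest $k$ for which (1) is feasible with all $k_j=k$. Let $k_*$ be the largest $k\le d$ with $k^m\le n$ and $N_{\rm eq}\le N_{\rm par}$. Then $\mathbb P\{\hat k=k_*\}\ge1-M/d$, where $M$ depends only on $m$. For $m=2$,*
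$$k_*=\max\{k:\ k^2\le n,\ \ k^3+3k\le4d\}.$$

Deleting columns from a solution gives a solution, so every $k\le\hat k$ is feasible.

### 3.2 Population Constraints and Joint Choice of the Modes

**Corollary 4.** *Let the format be as in Theorem 2. Consider (1) with $\hat\Sigma$ replaced by a positive definite $\Sigma$ of trace one. The proportion, by volume, of such $\Sigma$ for which the system is feasible is zero if $N_{\rm eq}>N_{\rm par}$. It is at least $1-M/\min_jd_j$ if $N_{\rm eq}<N_{\rm par}$.*

Near the threshold the modes must be chosen jointly. If the column space of $U_2$ in square 2DCCA is fixed in advance, Proposition 1 applies with $d_2=k$ and requires $d\ge k^3/2-O(k)$. Solutions already exist at $d\approx k^3/4$.

### 3.3 A Bound for Correlated Wishart Matrices

Let $n\ge\max(K,2)$. For $C\in\mathbb R^{K\times K}$ with $\|C\|<1$, put
$$\Gamma_C=\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}.$$
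Let $\mathcal M_C(Z,Z')$ be the density of an $n\times2K$ matrix $(Z,Z')$ with i.i.d. $N(0,\Gamma_C)$ rows, divided by the standard Gaussian density. For positive definite $T,T'$ and independent uniform $n\times K$ frames $Q,Q'$, define
$$\Psi(T,T';C)=\mathbb E\,\mathcal M_C\big(\sqrt n\,QT^{1/2},\sqrt n\,Q'T'^{1/2}\big),\qquad\Phi(c)=\Psi(I,I;\operatorname{diag}c).$$
Thus $\Psi$ compares the joint density of two sample covariance matrices with the product of their marginal densities.

**Proposition 5.** *For all $c\in[0,1)^K$:*

*(a) $\Phi(c)\le\prod_{i=1}^K(1-c_i^2)^{-(K+1)/4}$.*

*(b) If $\|c\|\le1/4$, then $\Phi(c)\le1+128\|c\|^4$.*

In the proof of Theorem 2, $c$ lists the canonical correlations between two candidate solutions. Part (b) shows that typical candidates are almost independent. Part (a) controls nearby candidates, and the resulting singularity is integrable when $N_{\rm eq}<N_{\rm par}$.

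## 4 Statistical Cost of the Constraints

Fix target loadings $U_j^*$ of full column rank, such as the population canonical loadings. Define
$$\operatorname{dist}^2(U,U^*)=\min\sum_j\frac{\|V_j-V_j^*\|_F^2}{k_j},$$
where the minimum is over frames $V_j$ and $V_j^*$ spanning the column spaces of $\Sigma_j^{1/2}U_j$ and $\Sigma_j^{1/2}U_j^*$.

**Theorem 6.** *Suppose that Assumption 1 holds and that $k_1,k_2\ge2$. There is an absolute constant $M$ such that, for fixed dimensions and every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\{\text{some solution of (1) has }\operatorname{dist}(U,U^*)\le\varepsilon\}\le M\sqrt m\,\varepsilon\Big(1+\frac{(\sum_jk_jd_j)^{1/2}}K\Big).$$

Hence no estimator satisfying (1) is consistent, whatever objective it maximizes. For square matrices below the threshold, its squared error remains at least a constant multiple of $k^3/d$ with asymptotic probability at least $0.9$. This happens even though the population constraints can be met on every choice of loading spaces. The sampling error in (1) has order $n^{-1/2}$, but so does the effect of moving those spaces.

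## 5 Practical Considerations

Proposition 1 is not asymptotic. The table shows the smallest $k_1=k_2=k$ that the count excludes for continuous data, in three formats used by Chen, Kolar and Tsay.

| Format | Smallest excluded $k$ | $N_{\rm eq}$ | $N_{\rm par}$ |
|---|---|---|---|
| $7\times4$ (air pollution) | 3 | 45 | 26 |
| $48\times7$ (electricity) | 5 | 325 | 254 |
| $361\times39$ (gene expression) | 10 | 5050 | 3909 |

Our results support relaxing (1), as their algorithms do. Above the threshold there is no exact solution, and below it the exact solutions are inconsistent. If the data are centered at the sample mean, the results under Assumption 1 hold with $n-1$ in place of $n$.

## 6 Conclusion

Under the separable Gaussian model, the number of components in TCCA is determined by the sample size and a parameter count. The existence proof is not constructive. It does not cover ties, strongly unbalanced formats, or an arbitrary fixed nonseparable covariance, and we do not know whether the worst-case threshold has the same leading constant.

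## References

- Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* 28.
- Chen, Y.-L., Kolar, M. and Tsay, R. S. (2019). Tensor canonical correlation analysis with convergence and statistical guarantees. arXiv:1906.05358.
- Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.
- Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16.
- Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* 28.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Knill, E., Laflamme, R. and Viola, L. (2000). Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84.
- Lee, S. H. and Choi, S. (2007). Two-dimensional canonical correlation analysis. *IEEE Signal Process. Lett.* 14.
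- Li, C.-K. and Poon, Y.-T. (2011). Generalized numerical ranges and quantum error correction. *J. Operator Theory* 66.
- Liu, B. (2026). Rank-two scalar compressions and the dimension threshold for a correctable qubit. arXiv:2612.14414.
- Lu, H., Plataniotis, K. N. and Venetsanopoulos, A. N. (2009). Uncorrelated multilinear principal component analysis for unsupervised multilinear subspace learning. *IEEE Trans. Neural Netw.* 20.
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Subag, E. (2023). Concentration for the zero set of large random polynomial systems. arXiv:2303.11924.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Weaver, N. (2019). The "quantum" Turán problem for operator systems. *Pacific J. Math.* 301.
- Weyl, H. (1939). *The Classical Groups*. Princeton University Press.
- Zhang, Y. (2026). Scalar compressions and asymptotically optimal tough error models. Preprint, as cited in Liu (2026).

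## Appendix A. Technical Proofs

Let $O$ be Haar distributed on $O(n)$, and define $F(s)=\mathbb E\exp(\sum_is_iO_{ii})$, where $s$ is padded with zeros to length $n$.

For $C=\operatorname{diag}c$, put $g_i=c_i/(1-c_i^2)$ and $B=\operatorname{diag}g$. The diagonal blocks of $\Gamma_C^{-1}$ are $I+BC$ and its off-diagonal blocks are $-B$. Also, $Q^\top Q'$ is distributed as the $K\times K$ corner of $O$. Therefore
$$\Psi(T,T';C)=\det(I-C^2)^{-n/2}\exp\Big\{-\frac n2\operatorname{tr}BC(T+T')\Big\}F(n\tilde g),\tag{2}$$
where $\tilde g$ lists the singular values of $T^{1/2}BT'^{1/2}$.

### A.1 Proof of Proposition 1

If $n<K$, then $\hat\Sigma$ has rank less than $K$, so (1) is infeasible.

Otherwise, note that in any solution each $U_j$ has full column rank. By the invariances in Section 2.2, we may assume that some $k_j$ rows of $U_j$ form a lower triangular matrix with positive diagonal, and that its first diagonal entry is one for $j\ge2$. For each choice of rows, these tuples form an open subset of $\mathbb R^{N_{\rm par}}$.

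Let $G$ be the $n\times D$ data matrix. At a solution, $Z=GU$ has rank $K$. The derivative of $U^\top G^\top GU$ in $G$ is $Z^\top\dot Z+\dot Z^\top Z$, where $\dot Z=\dot GU$ is arbitrary. This derivative is onto the symmetric matrices.

The pairs $(G,U)$ satisfying (1) thus form finitely many manifolds of dimension $nD+N_{\rm par}-N_{\rm eq}<nD$. Their projections to $\mathbb R^{n\times D}$ are null sets. ∎

### A.2 Proof of Theorem 2

We use Proposition 5 and Lemma 8, whose proofs do not depend on this one.

The case $K=1$ is trivial, so let $n\ge K\ge2$. We may take the data matrix $G$ to be standard Gaussian. Write $d=\min_jd_j$ and $k=\max_jk_j$. Implied constants depend only on $m$ and $\kappa$, and we may assume that $d$ is large. From $N_{\rm eq}<N_{\rm par}$ we get $K^2=O(kd)$, and hence $k=O(d^{1/3})$.

**Planting a solution.** Let $V=V_m\otimes\cdots\otimes V_1$, where the $V_j$ are independent uniform $d_j\times k_j$ frames. Put $\epsilon=d^{-3}n^{-1/2}$.

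Independently, let $T=T_m\otimes\cdots\otimes T_1$ with symmetric $k_j\times k_j$ factors. The entries of $T_j-I$ on and above the diagonal are independent and uniform on $[-\epsilon,\epsilon]$, except that $(T_j)_{11}=1$ for $j\ge2$. The number of random entries is
$$q=\sum_j\frac{k_j(k_j+1)}2-(m-1)\le N_{\rm eq}.$$
We have $\|T-I\|\le\delta$ for some $\delta=O(k\epsilon)$. Thus $K^2\delta$ and $nK\delta^2$ are both $O(1/d)$.

Let $\mathcal F$ be the set of data matrices $G$ with $V^\top G^\top GV=nT$ for some $(V,T)$ in the support of this distribution. The support is compact, so $\mathcal F$ is closed. On $\mathcal F$, the loadings $U_j=V_jT_j^{-1/2}$ solve (1).

Take $G,V,T,Q$ independent and put $Z=\sqrt n\,QT^{1/2}$. For $0<r\le1$, define
$$G_r=\big(rZ+\sqrt{1-r^2}\,GV\big)V^\top+G(I-VV^\top).$$
Then $G_1V=Z$, so $G_1\in\mathcal F$. For $r<1$, the density of $G_r$ relative to the law of $G$ is $f_r(G)=\mathbb E_{V,Z}\,\mathcal M_{rI}(GV,Z)$.

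For every open set $\mathcal O\supset\mathcal F$, the Cauchy–Schwarz inequality gives
$$\mathbb P(G_r\in\mathcal O)^2\le\mathbb P(G\in\mathcal O)\,\mathbb Ef_r(G)^2 .$$
The left side tends to one as $r\to1$. Shrinking $\mathcal O$ to $\mathcal F$ yields
$$\mathbb P(G\in\mathcal F)\ge1\Big/\sup_{r<1}\mathbb Ef_r(G)^2.\tag{3}$$

Let primes denote an independent copy of $(V,T,Z)$, and put $C=V^\top V'$. Then
$$\mathbb E_G\big[\mathcal M_{rI}(GV,Z)\,\mathcal M_{rI}(GV',Z')\big]=\mathcal M_{r^2C}(Z,Z').$$
Indeed, both sides are the relative density at $(Z,Z')$ of $(rGV,rGV')$ plus independent Gaussian noise of variance $1-r^2$. Consequently
$$\mathbb Ef_r(G)^2=\mathbb E\,\bar\Psi(r^2C),\qquad\text{where }\bar\Psi(C)=\mathbb E_{T,T'}\Psi(T,T';C).$$

**Bounding the kernel.** Lemma 8 and Proposition 5(b) give
$$\bar\Psi(C)\le1+O\big(d^{-1}+\|C\|_F^4\big)\qquad\text{if }\|C\|_F\le1/8.\tag{4}$$

The entries of $T'$ include those of $T_1'$ and those of $(T_1')_{11}T_j'$ for $j\geq 2$, and $(T'_1)_{11}\ge1/2$. Hence $\mathbb P(\|T'-T_0\|\le t)\le(2t/\epsilon)^q$ for every fixed matrix $T_0$. With $\sigma^2=\|I-C^\top C\|$, integration gives
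$$\mathbb E\exp\Big\{-\frac{\sqrt n\,\|T'-T_0\|}{16\sigma}\Big\}\le q!\,(32d^3\sigma)^q.$$
Apply this conditionally on $T$, with $T_0=I+C^\top(T-I)C$. Lemma 8 and Proposition 5(a) then give
$$\bar\Psi(C)\le d^{O(k^2)}\,\sigma^q\det(I-C^\top C)^{-(K+1)/4}.\tag{5}$$

The right sides of (4) and (5) also bound $\bar\Psi(r^2C)$. This is clear for (4). For (5), replacing $C$ by $r^2C$ multiplies $\sigma^2$ by some $\theta\ge1$. It multiplies every eigenvalue of $I-C^\top C$ by at least $\theta$, because $(1-r^4x)/(1-x)$ increases in $x$. The bound is therefore multiplied by at most $\theta^{(q-N_{\rm eq})/2}\le1$.

**Distribution of the overlap.** Let $x_{j1},\dots,x_{jk_j}$ be the squared singular values of $V_j^\top V_j'$. Those of $C$ are $c_\alpha^2=\prod_jx_{j\alpha_j}$, indexed by the $K$ multi-indices $\alpha$.

The modes are independent. The $x_{ji}$ have the null distribution of squared sample canonical correlations (Muirhead, 1982, Section 11.3), whose density on $(0,1)^{k_j}$ is
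$$\omega_j\prod_ix_{ji}^{-1/2}(1-x_{ji})^{(d_j-2k_j-1)/2}\prod_{i<l}|x_{ji}-x_{jl}|.\tag{6}$$
Restricting the normalizing integral to the box $2i-1\le2k_jd_jx_{ji}\le2i$ shows that $\omega_j\le d^{O(k^2)}$.

**A deterministic inequality.** Define
$$p_j=k_j(d_j-2k_j+1)-\frac1m,\qquad p=\sum_jp_j,\qquad w_j=\frac{p_j}p,\qquad b=q+\sum_jk_j(k_j-1).$$
Direct addition gives $N_{\rm par}=p+b+1$, so $N_{\rm eq}\le p+b$. The number $\beta=1-\max_jw_j$ is bounded away from zero. Since $b=O(k^2)$, $p\asymp kd$ and $k^2=o(d)$, we have $b\le\beta p/(2k)$ for large $d$.

Put $\ell_{ji}=-\log(1-x_{ji})$ and $\ell_*=\min_{j,i}\ell_{ji}$. Define the averages
$$\bar\ell_j=\frac1{k_j}\sum_i\ell_{ji},\qquad\bar\ell=\sum_jw_j\bar\ell_j,\qquad\bar x=\sum_j\frac{w_j}{k_j}\sum_ix_{ji},\qquad L=-\frac1K\sum_\alpha\log(1-c_\alpha^2).$$
Then $\bar\ell-L$ is the average over $\alpha$ of
$$\Delta_\alpha=\sum_jw_j\ell_{j\alpha_j}+\log(1-c_\alpha^2).$$
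We bound this average below in two ways.

First, let $y=\sum_jw_jx_{j\alpha_j}$. Convexity gives $\sum_jw_j\ell_{j\alpha_j}\ge-\log(1-y)$. Since $(1+\beta)w_j\le1$ for every $j$, the arithmetic–geometric mean inequality gives $c_\alpha^2\le y^{1+\beta}$. Concavity of $y^\beta$ gives $1-y^{1+\beta}\ge(1-y)(1+\beta y)$. Thus $\Delta_\alpha\ge\log(1+\beta y)\ge\beta y/2\ge0$, and
$$\bar\ell-L\ge\beta\bar x/2.\tag{7}$$

Second, $c_\alpha^2\le x_{j\alpha_j}$ for every $j$, so $L\le\bar\ell_j$. Let $\ell_{j_0i_0}=\ell_*$. For the fraction $1/k_{j_0}$ of indices with $\alpha_{j_0}=i_0$, we have $\Delta_\alpha\ge\sum_{j\ne j_0}w_j(\ell_{j\alpha_j}-\ell_*)$. The other $\Delta_\alpha$ are nonnegative, so
$$\bar\ell-L\ge\frac1k\sum_{j\ne j_0}w_j(\bar\ell_j-\ell_*)\ge\frac\beta k\,(L-\ell_*)_+.\tag{8}$$

Averaging (7) and (8) gives $p(\bar\ell-L)\ge\beta p\bar x/4+b(L-\ell_*)$. Therefore
$$N_{\rm eq}L\le(p+b)L\le p\bar\ell+b\ell_*-\beta p\bar x/4.\tag{9}$$

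**Integration.** We have $\sigma^2\le me^{-\ell_*}$ and $|x_{ji}-x_{jl}|\le e^{-\ell_*}$. The right side of (5), multiplied by the densities (6), is thus at most
$$d^{O(k^2)}\exp\Big\{\frac{N_{\rm eq}L-p\bar\ell-b\ell_*}2\Big\}\prod_{j,i}x_{ji}^{-1/2}(1-x_{ji})^{-1+1/(2mk_j)}.$$
Each factor of the last product has integral $O(k)$ over $(0,1)$.

Let $S=\sum_{j,i}x_{ji}$. For large $d$ we have $p\bar x\ge dS/2$, so by (9) the exponential is at most $e^{-\beta dS/16}$. For a sufficiently large constant $M_1$, the event $S>M_1k^2(\log d)/d$ therefore contributes at most $1/d$ to $\mathbb E\bar\Psi(r^2C)$.

On the complementary event,
$$\|C\|_F^4=\prod_j\Big(\sum_ix_{ji}\Big)^2\le S^{2m}=O\big((d^{-1/3}\log d)^{2m}\big)=O(1/d),$$
and (4) applies. Hence $\sup_r\mathbb Ef_r(G)^2\le1+O(1/d)$, and (3) proves the theorem. ∎

### A.3 Proofs of Corollaries 3 and 4

Proposition 1 gives $\hat k\le k_*$ almost surely. A tie would mean
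$$k^m(k^m+1)=2mkd-mk(k-1)-2(m-1).$$
This forces $k$ to divide $2(m-1)$, which bounds $d$ in terms of $m$. For all larger $d$, Theorem 2 applies to $k_*$.

For $m=2$ we have $2(N_{\rm par}-N_{\rm eq})=k(4d-k^3-3k+2)-2$. The integer in parentheses is even, so this expression is nonnegative exactly when $4d\ge k^3+3k$. This proves Corollary 3.

For Corollary 4, take standard Gaussian data with $n=D+1$. The Wishart density of $W=n\hat\Sigma$ is then proportional to $e^{-\operatorname{tr}W/2}$, so $W/\operatorname{tr}W$ is uniform on the positive definite matrices of trace one. Feasibility is invariant under scaling, and the claims follow from Proposition 1 and Theorem 2. ∎

### A.4 Proof of Proposition 5

**Part (a).** Put $\eta=(K+1)/(2n)\in(0,1)$ and $\gamma=1-\eta$. For $t>0$, let $\mu(t)\in(0,1)$ solve $\mu^2+\gamma\mu/t=1$. Note that $\mu(\sqrt\eta)=\sqrt\eta$. Define
$$\Lambda(t)=\begin{cases}t^2/2,&t\le\sqrt\eta,\\[2pt] t\mu(t)+\dfrac\gamma2\log\dfrac{1-\mu(t)^2}\gamma-\dfrac\eta2,&t\ge\sqrt\eta.\end{cases}$$
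This function is continuous, and $\Lambda'=\mu$ on the second branch.

Follow the path $s_i(t)=n\min(g_i,t)$ for $t\ge\sqrt\eta$. Lemma 7(i) bounds $\log F$ at the starting point. The moving coordinates are maximal and equal $nt$, so Lemma 7(ii) gives $\partial_i\log F\le\mu(t)$ for each of them. Integrating,
$$\log F(ng)\le n\sum_i\Lambda(g_i).$$
By (2) and $n\eta/2=(K+1)/4$, it remains to show, for scalar $c\in[0,1)$ and $g=c/(1-c^2)$, that
$$J:=\Lambda(g)-\frac{c^2}{1-c^2}-\frac\gamma2\log(1-c^2)\le0.$$

If $g\le\sqrt\eta$, put $u=c^2/(1-c^2)$. Then $u\le u+u^2=g^2\le\eta$, and
$$J=\frac{u^2-u}2+\frac\gamma2\log(1+u)\le\frac{u(u-\eta)}2\le0.$$

If $g\ge\sqrt\eta$, put $\mu=\mu(g)$ and $z=(1-\mu^2)/(1-c^2)$. From $c\mu-c^2\le(\mu^2-c^2)/2$ we get
$$J\le\frac{1-z}2+\frac\gamma2\log\frac z\gamma-\frac\eta2=\frac\gamma2\Big(1-\frac z\gamma+\log\frac z\gamma\Big)\le0.$$

**Part (b).** Let $h_\nu$ be the orthonormal Hermite polynomials on $\mathbb R^{n\times K}$, and let $|\nu_i|$ be the degree of $h_\nu$ in column $i$. Mehler's expansion converges uniformly on bounded sets and gives
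$$\Phi(c)=\sum_\nu\big(\mathbb Eh_\nu(\sqrt n\,Q)\big)^2\prod_ic_i^{|\nu_i|}=\sum_{\lambda\in\mathbb N^K}a_\lambda\prod_ic_i^{2\lambda_i},\qquad a_\lambda\ge0.$$
Odd degrees vanish by sign symmetry of the columns. We have $a_0=1$. Also $a_\lambda=0$ for $|\lambda|=1$, because each column of $\sqrt n\,Q$ has covariance $I_n$.

Let $|\lambda|=j\ge2$, let $l\le j$ be the number of nonzero $\lambda_i$, and evaluate $\Phi$ at $c_i^2=\lambda_i/(2j)$. By (2) the zero coordinates drop out, so part (a) applies with $l$ in place of $K$. Since $\prod_i(1-c_i^2)\ge1/2$,
$$a_\lambda\prod_i\Big(\frac{\lambda_i}{2j}\Big)^{\lambda_i}\le2^{(l+1)/4}\le2^{j/2}.$$
Using $j^j\le e^jj!$, $\lambda_i^{\lambda_i}\ge\lambda_i!$ and $2\sqrt2\,e<8$, we obtain $a_\lambda\le8^jj!/\prod_i\lambda_i!$. Hence, for $\|c\|\le1/4$,
$$\Phi(c)\le1+\sum_{j\ge2}(8\|c\|^2)^j\le1+128\|c\|^4.\qquad∎$$

### A.5 Proof of Theorem 6

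Take the covariance to be the identity, and let $V_j^*$ consist of the first $k_j$ coordinate vectors. For products of frames, write $\rho^2(V,V')=\sum_j\|V_j-V_j'\|_F^2/k_j$. A solution within distance $\varepsilon$ gives a product of frames $V$ such that $\rho(V,V^*)\le\varepsilon$ and $S=V^\top\hat\Sigma V$ is a Kronecker product.

**The limiting equations.** Write a multi-index as $(i,a)$, where $i$ is its first coordinate. Let $\mathcal J$ be the set of unordered pairs $\{(i,a),(i',a')\}$ with $i\ne i'$ and $a\ne a'$. Then $|\mathcal J|\ge K^2/8\ge2$. A Kronecker product satisfies
$$S_{(i,a),(i',a')}\,S_{(i,a),(i,a)}=S_{(i,a),(i',a)}\,S_{(i,a),(i,a')}.$$

By the central limit theorem and Skorokhod's representation, we may assume that $\sqrt n(\hat\Sigma-I)\to W$ almost surely. Here $W$ is symmetric with independent centered Gaussian entries, of variance one above the diagonal and two on it.

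For pairs in $\mathcal J$, the right side of the last identity is $O(1/n)$, while $S_{(i,a),(i,a)}\to1$. By compactness and the reverse Fatou lemma, it suffices to bound the probability of the event $\mathcal E$ that $V^\top WV$ vanishes on $\mathcal J$ for some $V$ with $\rho(V,V^*)\le\varepsilon$.

**Bounding the limiting probability.** Let $\xi$ be the vector of entries of $V^{*\top}WV^*$ on $\mathcal J$. Let $H$ be the symmetric matrix with entries $\operatorname{sign}(\xi)$ on $\mathcal J$ and zeros elsewhere. On $\mathcal E$,
$$2\|\xi\|_1\le\Xi:=\sup_{\rho(V,V^*)\le\varepsilon}\operatorname{tr}\big[(V^*HV^{*\top}-VHV^\top)W\big],$$
and $\Xi\ge0$ always. Changing one factor at a time gives
$$\|VHV^\top-V'HV'^\top\|_F\le\tau\rho(V,V'),\qquad\tau=2\sqrt{mK}\,\|H\|.$$

Condition on $\xi$. The entries of $W$ determined by $\xi$ contribute at most $\sqrt2\,\tau\varepsilon\|\xi\|$ to $\Xi$. The other entries give a centered Gaussian process. Its increments are dominated by those of $\sqrt2\,\tau\sum_jk_j^{-1/2}\operatorname{tr}[N_j^\top(V_j-V_j^*)]$, where the $N_j$ are independent standard Gaussian $d_j\times k_j$ matrices.

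By the Sudakov–Fernique inequality (Vershynin, 2018, Section 7.2), its expected supremum is at most $\sqrt2\,\tau\varepsilon(\sum_jk_jd_j)^{1/2}$. The signs of $\xi$ are independent of its absolute values, so Markov's inequality gives
$$\mathbb P(\mathcal E)\le\varepsilon\,\mathbb E\tau\cdot\mathbb E\,\frac{\|\xi\|+(\sum_jk_jd_j)^{1/2}}{\|\xi\|_1}.$$

A symmetric $K\times K$ matrix with independent centered entries bounded by one has expected norm $O(\sqrt K)$ (Vershynin, 2018, Section 4.4). Thus $\mathbb E\tau=O(\sqrt m\,K)$.

Since $\mathbb E(|\xi_1|+|\xi_2|)^{-1}<\infty$, grouping coordinates in pairs and using convexity gives $\mathbb E\|\xi\|_1^{-1}=O(K^{-2})$. Finally, the length and direction of $\xi$ are independent, so
$$\mathbb E\frac{\|\xi\|}{\|\xi\|_1}=\frac{\mathbb E\|\xi\|_1^{-1}}{\mathbb E\|\xi\|^{-1}}\le\mathbb E\|\xi\|\cdot\mathbb E\|\xi\|_1^{-1}=O(K^{-1}).$$
Substituting these three estimates proves the theorem. ∎

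## Appendix B. Technical Lemmas

The first lemma gives two elementary bounds for $F$. For $K=1$, part (ii) is a Bessel ratio bound of the type proved by Amos (1974). The positivity argument in part (i) follows the idea of Ginibre (1970).

**Lemma 7.** *Let $K\le n$, $s\in[0,\infty)^K$ and $\mu_i=\partial_i\log F(s)$.*

*(i) $\log F(s)\le\|s\|^2/(2n)$.*

*(ii) If $s_i=\max_ls_l>0$, then $\mu_i^2+\big(n-\frac{K+1}2\big)\mu_i/s_i\le1$.*

*Proof.* Let $\langle\cdot\rangle$ denote expectation under Haar measure tilted by $\exp(\sum_as_aO_{aa})$, so that $\mu_i=\langle O_{ii}\rangle$. The tilted law is invariant under transposition, so $\langle O_{li}^2\rangle=\langle O_{il}^2\rangle$.

For $l\ne i$, the Haar integral of $O_{li}\exp(\sum_as_aO_{aa})$ is unchanged by a rotation of rows $i$ and $l$. Differentiating in the angle gives
$$\mu_i=s_i\langle O_{li}^2\rangle-s_l\langle O_{li}O_{il}\rangle.\tag{10}$$

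For (ii), equation (10) gives $\langle O_{li}^2\rangle=\mu_i/s_i$ when $l>K$. When $l\le K$ and $l\neq i$, it gives $\langle O_{li}^2\rangle\ge\mu_i/(2s_i)$ by the Cauchy–Schwarz inequality. Also $\langle O_{ii}^2\rangle\ge\mu_i^2$. Summing over $l$ and using $\sum_lO_{li}^2=1$ proves the claim.

For (i), the function $\log F(s)-\|s\|^2/(2n)$ on $\mathbb R^n$ is even in each coordinate and tends to $-\infty$ at infinity. Let $s\ge0$ be a global maximizer, so that $\mu_i=s_i/n$ for all $i$. Equation (10) implies
$$s_i\mu_i-s_l\mu_l=(s_i^2-s_l^2)\langle O_{li}^2\rangle.$$
Hence $\langle O_{li}^2\rangle=1/n$ whenever $s_i\ne s_l$.

Suppose that $s$ is not constant. Let $P$ project onto the $r<n$ coordinates where $s$ is largest, and put $P_0=P-(r/n)I$. Then $\langle\operatorname{tr}POPO^\top\rangle=r-r(n-r)/n=r^2/n$. Equivalently, $\langle\operatorname{tr}P_0OP_0O^\top\rangle=0$.

Expanding the exponential writes this quantity as a nonnegative combination of the numbers
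$$\mathbb E\big[\operatorname{tr}(P_0OP_0O^\top)\,O_{i_1i_1}\cdots O_{i_ti_t}\big]=v^\top\mathbb E[O^{\otimes(t+2)}]\,v,\qquad v=\operatorname{vec}(P_0)\otimes e_{i_1}\otimes\cdots\otimes e_{i_t}.$$
Each is nonnegative, because $\mathbb E[O^{\otimes(t+2)}]$ is the orthogonal projection onto the invariant tensors.

Take $t=2$ and $i_1=i_2=i$ with $s_i$ maximal. Then $v$ has inner product $1-r/n\ne0$ with the invariant tensor $\sum_{a,b}e_a\otimes e_b\otimes e_a\otimes e_b$. This term is strictly positive and has a positive coefficient, which is a contradiction.

Thus all coordinates of $s$ equal some $s_0$. The moment $\mathbb E(\operatorname{tr}O)^{2t}$ is the dimension of the space of invariant tensors of order $2t$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), that space is spanned by the $(2t-1)!!$ pairings. Odd moments vanish. Therefore $F(s)\le e^{s_0^2/2}=e^{\|s\|^2/(2n)}$ at the maximizer, which proves (i). ∎

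**Lemma 8.** *Let $\|T-I\|\le\delta$ and $\|T'-I\|\le\delta$ with $\delta\le1/2$. Let $C$ have singular values $c_i<1$, and put*
$$\sigma^2=\|I-C^\top C\|,\qquad R=T'-I-C^\top(T-I)C.$$
*There is $\tilde c\in[0,1)^K$ with $\tilde c_i\le(1+\delta)c_i$ and $1-\tilde c_i^2\ge(1-c_i^2)/(1+\delta)$ such that*
$$\Psi(T,T';C)\le e^{nK\delta^2}\,\Phi(\tilde c)\,\min\Big\{1,\ 2\exp\Big(-\frac{\sqrt n\,\|R\|}{16\sigma}\Big)\Big\}.$$

*Proof.* After conjugating $T$ and $T'$ by orthogonal matrices, we may assume that $C$ is diagonal with decreasing nonnegative entries. This changes none of $\Psi$, $\sigma$ and $\|R\|$.

The ordered singular values in (2) satisfy $\tilde g_i\le(1+\delta)g_i$. Define $\tilde c_i\in[0,1)$ by $\tilde g_i=\tilde c_i/(1-\tilde c_i^2)$. If $\tilde c_i\le c_i$, both comparisons in the statement are immediate. Otherwise $\tilde c_i/c_i$ and $(1-c_i^2)/(1-\tilde c_i^2)$ both exceed one and have product at most $1+\delta$, which again gives the comparisons.

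Let $\tilde C$ have the singular vectors of $T^{1/2}BT'^{1/2}$ and singular values $\tilde c$. Put $A=\operatorname{diag}(T^{1/2},T'^{1/2})$ and $\tilde\Gamma=A\,\Gamma_{\tilde C}A$. Then
$$\operatorname{tr}\Gamma_C^{-1}\tilde\Gamma=\operatorname{tr}(I+BC)(T+T')-2\sum_i\tilde g_i\tilde c_i,\qquad\det\tilde\Gamma=\det T\,\det T'\prod_i(1-\tilde c_i^2).$$
Write $\mathrm{KL}(X,Y)=\frac12\{\operatorname{tr}(Y^{-1}X-I)-\log\det(Y^{-1}X)\}$. Applying (2) to both $\Psi(T,T';C)$ and $\Phi(\tilde c)$ gives the identity
$$\Psi(T,T';C)=\Phi(\tilde c)\exp\Big\{n\big[\mathrm{KL}(T,I)+\mathrm{KL}(T',I)-\mathrm{KL}(\tilde\Gamma,\Gamma_C)\big]\Big\}.\tag{11}$$
The first two divergences sum to at most $K\delta^2$, and the third is nonnegative.

It remains to bound the third divergence from below. Write $\tilde\Gamma=\Gamma_C^{1/2}(I+E)\Gamma_C^{1/2}$. For a unit vector $v$, let $u_\pm=(\pm Cv,v)$. Then
$$v^\top Rv=u_-^\top(\tilde\Gamma-\Gamma_C)u_+,\qquad u_-^\top\Gamma_Cu_-=1-\|Cv\|^2\le\sigma^2,\qquad u_+^\top\Gamma_Cu_+\le4.$$
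Hence $\|R\|\le2\sigma\|E\|$. Since $x-\log(1+x)\ge\frac14\min(x^2,|x|)$ for $x>-1$,
$$n\,\mathrm{KL}(\tilde\Gamma,\Gamma_C)\ge\frac n8\min(\|E\|^2,\|E\|)\ge\frac{\sqrt n\,\|E\|-1}8\ge\frac{\sqrt n\,\|R\|}{16\sigma}-\frac18.$$
Substituting this in (11) and using $e^{1/8}<2$ proves the lemma. ∎
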